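\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Positivity-free Policy Learning with Unmeasured Confounders:\\ Sharp Minimax Regret from Replicated Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental propensity score policies multiply the odds of treatment by a chosen factor and need no positivity assumption. Existing methods for learning them require measured confounders and an accurate propensity estimate. We remove both requirements when each of $n$ units comes with $k$ independently made treatment recommendations, only one of which is carried out. For odds ratios up to $\Lambda$ and a policy class of dimension $v$, we determine the minimax regret for all $n$, $v$ and $k$, up to a factor depending only on $\Lambda$. The rate $\sqrt{v/n}$ is attainable if and only if $k\ge\kappa(\Lambda)\log(n/v)-O(1)$, with an explicit constant $\kappa(\Lambda)$. There is a phase transition at $\Lambda=9$. Below it, partial identification is the only obstacle, and above it, learning needs strictly more recommendations than identification does. The same constant gives the number of recommendations needed to carry out the learned policy. The guarantees extend to budget, fairness and quantile constraints, arbitrary treatment spaces, and several time points.
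\end{abstract}

\section{Introduction}

Regret guarantees for policies learned from observational data usually rest on unconfoundedness and positivity (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The two assumptions pull against each other, because the covariates added to secure the first tend to destroy the second (D'Amour et al., 2021).

Jin et al.\ (2022) weaken positivity by pessimism when propensities are known. Kennedy (2019) avoids it by studying interventions that multiply the odds of treatment, and Schindl et al.\ (2024) give minimax bounds for their continuous analogue. Zhao et al.\ (2023) let the odds multiplier depend on covariates and learn it from data. Their theory assumes that every confounder is measured and that the nuisance functions have error $o_p(n^{-1/4})$. They leave finite-sample regret under constraints open, and name multiple treatment levels and time points as further problems.

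Our starting point is that a policy that needs no positivity can condition on everything, including what was never recorded. Let $p$ be the probability that a decision maker who sees a unit in full recommends treatment. The odds of $p$ can be multiplied without knowing $p$, by asking for several opinions and choosing among them. We ask how well such a policy can be learned when the records contain $k$ opinions per unit, as with independent case reviews or repeated calls to a randomized recommender. The vote share estimates $p$ with error of order $k^{-1/2}$, so the usual nuisance condition would demand $k\gg\sqrt n$.

Several lines of work bear on this question. Korn and Baumrind (1998) use the preferences of several clinicians to study patients on whom they disagree. Lee and Weidner (2021) bound treatment effects without overlap through polynomial weights built from the treatments of other units. We use the same device. In panel models, Chernozhukov et al.\ (2013) obtain exponentially shrinking identified sets, Davezies et al.\ (2021) use Chebyshev approximation, and Beyhum et al.\ (2026) obtain exponentially small bias for analytic effects. For binomial mixtures, minimax rates are known in Wasserstein distance (Tian et al., 2017; Vinayak et al., 2019) and for smooth mixing densities (Lee and Kennedy, 2026). Those rates are polynomial in the degree of the polynomials that the data can resolve, so that degree is needed only up to a constant factor. Here the regret is exponential in the degree, which must therefore be found up to an \emph{additive} constant. Our pairing of polynomial estimators with complex-analytic lower bounds follows Polyanskiy et al.\ (2017).

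Carrying out the policy is a Bernoulli factory problem (Keane and O'Brien, 1994). Nacu and Peres (2005) show that analytic functions can be simulated with exponential tails, and Block and Polyanskiy (2023) study rejection sampling with a fixed budget. Schweisthal et al.\ (2026) also deploy a learned policy by sampling from the behavior policy, under unconfoundedness and an overlap condition.

This article gives a sharp answer. Let $\rho=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$, and let $I$ be the large deviation rate function of a fair random sign. The minimax regret is of order
\[
\sqrt{v/n}+\rho^{J},\qquad J=\max\{j\in[0,k]:\ kI(j/k)\le\tfrac12\log(n/v)\},
\]
with no logarithmic gap. This locates the number of opinions needed for the parametric rate to within $O(1)$. Just above that number, our estimator is asymptotically equivalent to inverse weighting with the true latent propensity. Just below it, no estimator is $\sqrt n$-consistent uniformly over the model. We also find the smallest error with which a fixed number of opinions can carry out the policy. For large $\Lambda$ its exponent is about eight times that of rejection sampling. To our knowledge these rates, the threshold constant and the transition at $\Lambda=9$ are new.

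Section~\ref{sec:frame} sets up the model. Section~\ref{sec:id} treats identification and constructs the estimator, and Section~\ref{sec:learn} turns it into a learning and deployment procedure. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Supplementary Material.

\section{Statistical Framework}\label{sec:frame}

A unit has covariates $X$, potential outcomes $Y(0),Y(1)\in[-1,1]$, and treatment recommendations $A_1,A_2,\ldots\in\{0,1\}$, which we call \emph{opinions}. We observe $n$ independent copies of $O=(X,A_1,\ldots,A_k,Y)$, where $k\ge1$, and write $P_n$ for their empirical mean.

\subsection{Causal Assumptions}

\begin{assumption}[Consistency]\label{as:1}
The first opinion is carried out, and $Y=Y(A_1)$.
\end{assumption}

\begin{assumption}[Replicated decisions]\label{as:2}
There is an unobserved $p\in[0,1]$ such that, given $(X,p,Y(0),Y(1))$, the opinions are independent Bernoulli$(p)$ variables.
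\end{assumption}

The model $\mathcal M$ allows every joint law of $(X,p,Y(0),Y(1))$. Thus $p$ may equal $0$ or $1$, and it may depend on the potential outcomes themselves. Assumption~\ref{as:2} holds by design if decision makers are drawn independently from a pool, do not confer, and affect the outcome only through the treatment. Then $p$ is the fraction of the pool that would treat the unit. For $k=1$ the assumption is vacuous, since one may take $p=A_1$.

\begin{remark}
The opinions can also be the treatments of $k$ conditionally independent and identically distributed members of a stratum, with stratum-level covariates $X$ and unconfoundedness within strata. Our lower bounds hold even when both potential outcomes are recorded. Letting the members share their potential outcomes shows that recording all $k$ outcomes does not improve the rates.
\end{remark}

\subsection{Incremental Policies for the Latent Propensity}

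A policy that treats with probability $d(X,p)$ has value
\[
V(d)=E[Y(0)+\{Y(1)-Y(0)\}d(X,p)].
\]
Fix $\Lambda>1$. A \emph{tilt} is a function $\delta(x)\in[1/\Lambda,\Lambda]$. Its policy is $d(x,p)=q_{\delta(x)}(p)$, where
\[
q_\delta(p)=\frac{\delta p}{\delta p+1-p}.
\]
We write $V(\delta)$ for its value, so $V(1)=E[Y]$. When $p$ is a function of $X$, these are the policies of Zhao et al.\ (2023). In general they tilt $p$ rather than $E[p\mid X]$.

To run such a policy, draw opinions until one is accepted, accepting $a$ with probability $\delta^a/\max(1,\delta)$. This takes at most $\Lambda$ opinions on average, but the number is unbounded. Let $b_{m,s}(p)=\binom ms p^s(1-p)^{m-s}$. Any procedure that uses at most $\ell$ opinions, adaptively or not, treats with probability
\[
d(x,p)=\sum_{s=0}^{\ell}w(x,s)\,b_{\ell,s}(p),\qquad 0\le w\le1 .
\]
We call this an \emph{$\ell$-opinion rule}.

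A class $\mathcal D$ of tilts has \emph{dimension at most $v$} if, for each $u$, the sets $\{x:\delta(x)>u\}$, $\delta\in\mathcal D$, have VC dimension at most $v$. It is \emph{saturated} if it takes all $2^v$ patterns of the values $1$ and $\Lambda$ on some $v$ points. The log-linear tilts $\exp(\beta^\top x)$ on $\mathbb R^v$, clipped to $[1/\Lambda,\Lambda]$, have both properties. The regret of a policy is $\Reg(d)=\sup_{\delta\in\mathcal D}V(\delta)-V(d)$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Lambda$. We take suprema to be measurable and maxima to be attained. Maximizers up to $n^{-1/2}$ serve equally well.

\section{Identification and Approximation Theory}\label{sec:id}

\subsection{Identification}

Put
\[
r=r(\delta)=\frac{\sqrt\delta-1}{\sqrt\delta+1},\qquad \rho=r(\Lambda),\qquad\lambda=\log(1/\rho),
\]
so that $|r|\le\rho$. Let $T_i(\cos\theta)=\cos i\theta$ be the Chebyshev polynomials. Since $\delta-1=4r/(1-r)^2$, the Poisson kernel expansion gives
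\begin{equation}\label{eq:series}
q_\delta(p)-p=4p(1-p)f_r(2p-1),\qquad f_r(z)=\frac{r}{1+2rz+r^2}=\sum_{i\ge0}c_i(r)T_i(z),
\end{equation}
where $c_0(r)=r/(1-r^2)$ and $c_i(r)=2r(-r)^i/(1-r^2)$ for $i\ge1$.

A polynomial $H$ of degree at most $m$ has Bernstein coefficients $H^{[m]}(s)$, defined by
\[
H(2p-1)=\sum_{s=0}^mH^{[m]}(s)\,b_{m,s}(p).
\]
They give an unbiased estimator of $H(2p-1)$ from $m$ opinions. Write $\|H\|_m=\max_s|H^{[m]}(s)|$ and $S=A_3+\cdots+A_k$.

\begin{proposition}[Identification]\label{prop:id}
{\rm(i)} If $k\ge2$ and $H$ has degree at most $k-2$, then
\[
E[Y(A_1-A_2)H^{[k-2]}(S)\mid X,p,Y(0),Y(1)]=\{Y(1)-Y(0)\}\,p(1-p)H(2p-1).
\]
{\rm(ii)} Two laws in $\mathcal M$ with the same law of $O$ have values $V(\delta)$ within $C\rho^k$ of each other, for every tilt. For some such pair, the values $V(\Lambda)$ differ by $(1-\rho^2)\rho^k/2$.
\end{proposition}

In contrast, no number of opinions reveals the value of treating everyone when $p\equiv0$.

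\subsection{Off-policy Evaluation}

Raising the degree in \eqref{eq:series} lowers the bias but inflates the Bernstein coefficients. The trade-off is governed by
\[
I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\sup_{\sigma\ge0}\{t\sigma-\log\cosh\sigma\},\qquad 0\le t\le1 .
\]
For $N\ge1$ define
\begin{gather*}
J(N,k)=\max\{j\in[0,k]:kI(j/k)\le\tfrac12\log N\},\qquad \varepsilon(N,k)=N^{-1/2}+\rho^{J(N,k)},\\
t_*=\max\{t\in[0,1]:I(t)\le\lambda t\},\qquad \kappa=\frac1{2\lambda t_*}.
\end{gather*}
Since $I(1)=\log2$, we have $t_*=1$ exactly when $\rho\le1/2$, that is, when $\Lambda\le9$.

Because $I(\tanh\lambda)=\lambda\tanh\lambda-\log\cosh\lambda$, we can fix $\eta>0$ so that $t_0=\tanh(\lambda+2\eta)$ satisfies $I(t_0)<\lambda t_0$. Then $t_0<t_*$. For integers $m\ge1$ and $t_0m\le j\le m$, put
\[
t=j/m,\qquad M(z)=1-(1-t^2)z^2,\qquad G(i)=mI(i/m)-\lambda i .
\]
Let $z_r=-(r+1/r)/2$ be the pole of $f_r$. We approximate $f_r$ by
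\[
R_{r,j}(z)=\begin{cases}
\displaystyle\sum_{i\le j}c_i(r)T_i(z),&|r|<\rho e^{-\eta},\\[3mm]
\displaystyle\frac{(1-t^2)(z+z_r)}{2M(z_r)}+\frac{M(z)}{M(z_r)}\sum_{i\le j}c_i(r)T_i(z),&\rho e^{-\eta}\le|r|\le\rho .
\end{cases}
\]
The factor $M$ damps the largest Bernstein coefficients of $T_j$. This is what keeps logarithmic factors out of the rate. Let $\|a\|_{BV}$ be the supremum norm plus the total variation of a function $a$ on $[-\rho,\rho]$.

\begin{proposition}[Approximation]\label{prop:app}
The following hold for all $|r|\le\rho$.

{\rm(i)} $\sup_{|z|\le1}|f_r(z)-R_{r,j}(z)|\le C\rho^j$, the supremum being over real $z$.

{\rm(ii)} $R_{r,j}=\sum_\nu a_\nu(r)H_\nu$, where the polynomials $H_\nu$ do not depend on $r$ and
\[
\sum_\nu\|a_\nu\|_{BV}\|H_\nu\|_{m+2}\le C\{1+e^{G(j)}\}.
\]

{\rm(iii)} $\max_s|R_{r,j}^{[m+2]}(s)-f_r(2s/(m+2)-1)|\to0$, uniformly in $r$, as $\min\{m,-G(j)\}\to\infty$.
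\end{proposition}

With $m=k-4$, $N=n/v$ and $j=\lfloor\max\{J(N,m),t_*m\}\rfloor$, our estimator is
\begin{equation}\label{eq:est}
\hat V(\delta)=P_n\Big[Y+4Y(A_1-A_2)\,R^{[k-2]}_{r(\delta(X)),\,j}(S)\Big].
\end{equation}
It is defined once $m\ge1/(t_*-t_0)$. For smaller $k$, set $\hat V(\delta)=P_nY$. No nuisance function is estimated.

\section{From Policy Evaluation to Learning and Deployment}\label{sec:learn}

\noindent{\bf Direct policy search.} Choose $\hat\delta\in\arg\max_{\delta\in\mathcal D}\hat V(\delta)$.

\medskip\noindent{\bf Deployment with a fixed panel.} If $s$ of $\ell$ opinions favor treatment, treat with probability
\begin{equation}\label{eq:rule}
w_\delta(s)=\frac s\ell+\frac{4s(\ell-s)}{\ell(\ell-1)}\,R^{[\ell-2]}_{r(\delta),\,j}(s-1),\qquad w_\delta(0)=0,\quad w_\delta(\ell)=1 .
\end{equation}
Here $m=\ell-4$ and $j=\lfloor t_*m-C_1\rfloor$. For $\ell<C_2$ use $w_\delta(s)=s/\ell$. The constants $C_1,C_2$ are fixed in the proof of Theorem~\ref{thm:dep}. The rule never overrides a unanimous panel, so it never gives a treatment that has propensity zero.

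\medskip\noindent{\bf Constrained policy learning.} For $g(x,a,y)\in[-1,1]$, define $V_g$ by replacing $Y(a)$ with $g(X,a,Y(a))$, and define $\hat V_g$ likewise. We impose $V_g\le0$ for each $g$ in a finite family $\mathcal G$. A budget $b$ corresponds to $g=a-b$. The choice $g=1\{y<b\}-\beta$ allows at most a fraction $\beta$ of outcomes below $b$. Demographic parity within $b$, for groups $B_0,B_1$ of known shares, corresponds to rescaled versions of
\[
\pm a\Big\{\frac{1\{x\in B_1\}}{P(X\in B_1)}-\frac{1\{x\in B_0\}}{P(X\in B_0)}\Big\}-b .
\]
We maximize $\hat V$ over finite mixtures of members of $\mathcal D$, subject to $\hat V_g\le-2\bar\varepsilon$ for all $g\in\mathcal G$, with $\bar\varepsilon$ given in Theorem~\ref{thm:con}. A mixture is deployed by drawing a tilt for each unit and applying \eqref{eq:rule}.

\section{Minimax Analysis of Evaluation, Learning and Deployment}\label{sec:main}

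\begin{theorem}[Minimax regret]\label{thm:main}
Let $k\ge1$, let $1\le v\le n$, and let $\mathcal D$ have dimension at most $v$.

{\rm(i)} For every $P\in\mathcal M$, both $E\sup_{\delta\in\mathcal D}|\hat V(\delta)-V(\delta)|$ and $E\Reg(\hat\delta)$ are at most $C\varepsilon(n/v,k)$.

{\rm(ii)} If $\mathcal D$ is saturated, every learner that returns a tilt, in $\mathcal D$ or not, has expected regret at least $c\,\varepsilon(n/v,k)$ under some $P\in\mathcal M$.

{\rm(iii)} If $\mathcal D$ is saturated, every learner that returns an arbitrary policy $d(x,p)$ has regret at least $c\,\varepsilon(n,k)$ with probability at least $3/8$ under some $P\in\mathcal M$. The same bound holds for the error of every estimator of $V(\Lambda)$.

The lower bounds remain valid if both potential outcomes are recorded.
\end{theorem}

\begin{theorem}[Optimal deployment]\label{thm:dep}
Let $\ell\ge1$.

{\rm(i)} For every $\delta\in[1/\Lambda,\Lambda]$, the weights $w_\delta(s)$ lie in $[0,1]$, and
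\[
\sup_{p\in[0,1]}\Big|\sum_sw_\delta(s)b_{\ell,s}(p)-q_\delta(p)\Big|\le C\rho^{t_*\ell}.
\]

{\rm(ii)} There is a $P\in\mathcal M$, with $X$ constant at any chosen point, under which every $\ell$-opinion rule $d$ has $V(d)\le V(\Lambda)-c\rho^{t_*\ell}$.
\end{theorem}

The deployed rule therefore has expected regret at most $C\{\varepsilon(n/v,k)+\rho^{t_*\ell}\}$. The same bound holds for the positive part of the regret. In that sense, for a fixed saturated class, the rule is rate optimal among all procedures with $k$ opinions in training and $\ell$ in deployment.

\begin{corollary}[Threshold and phase transition]\label{cor}
Let $N\ge1$ and $k_*=\kappa\log N$.

{\rm(i)} If $k\ge k_*$, then $\varepsilon(N,k)\le2N^{-1/2}$. If $k\le k_*$, then $\varepsilon(N,k)\ge N^{-1/2}e^{c(k_*-k)}$. Also, $\rho^{t_*\ell}=N^{-1/2}e^{(k_*-\ell)/(2\kappa)}$.

{\rm(ii)} If $\Lambda\le9$, then $\kappa=1/(2\lambda)$ and $\varepsilon(N,k)\asymp N^{-1/2}+\rho^k$ for all $k$. If $\Lambda>9$, then $\kappa>1/(2\lambda)$.
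\end{corollary}

Learning and deployment thus share one threshold. By Proposition~\ref{prop:id}, about $\log N/(2\lambda)$ opinions identify all values to within $O(N^{-1/2})$. For $\Lambda\le9$ this also suffices for learning, and $\kappa$ is about $0.28$, $0.46$ and $0.72$ at $\Lambda=2$, $4$ and $9$. For $\Lambda>9$, the regret at that panel size exceeds $N^{-1/2}$ by a power of $N$. As $\Lambda\to\infty$, the identification constant is $1/(2\lambda)\sim\sqrt\Lambda/4$, whereas $\kappa\sim\Lambda/16$.

The deployment exponent is $\lambda t_*\sim8/\Lambda$. For comparison, the rejection sampler of Section~\ref{sec:frame} is still running after $\ell$ opinions with probability up to $(1-1/\Lambda)^\ell$.

Above the threshold, the opinions reproduce the inverse weighting estimator of Zhao et al.\ (2023) as if $p$ were known.

\begin{theorem}[Oracle equivalence]\label{thm:or}
Suppose $k-\kappa\log n\to\infty$. Use $j=\lfloor t_*m-\sqrt{k-\kappa\log n}\rfloor$ in \eqref{eq:est}, and let $\tilde V$ be the average of the estimator over the $k-1$ choices of the unused opinion that serves as $A_2$. Then, uniformly over $\mathcal M$ and over tilts,
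\[
nE\Big(\tilde V(\delta)-P_n\frac{Y\{\delta(X)A_1+1-A_1\}}{\delta(X)p+1-p}\Big)^2\to0 .
\]
In particular, $\sqrt n\{\tilde V(\delta)-V(\delta)\}$ is asymptotically centered normal for fixed $P$ and $\delta$.
\end{theorem}

If instead $k-\kappa\log n\to-\infty$, Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor} rule out uniformly $\sqrt n$-consistent estimation.

\begin{theorem}[Constraints]\label{thm:con}
Let $\mathcal D$ have dimension at most $v$, where $v\ge1$, and let $\alpha\in(0,1)$. Tune \eqref{eq:est} with $N=n/[v+\log\{(|\mathcal G|+1)/\alpha\}]\ge1$, and set $\bar\varepsilon=C\{\varepsilon(N,k)+\rho^{t_*\ell}\}$ for a large enough $C$. Suppose some mixture has $V_g\le-\gamma$ for all $g\in\mathcal G$, where $3\bar\varepsilon\le\gamma\le1$. Then, with probability at least $1-\alpha$, the deployed rule satisfies every constraint, and its value is at least that of any feasible mixture minus $9\bar\varepsilon/\gamma$.
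\end{theorem}

Finally, consider $K$ time points and an arbitrary treatment space. At time $\tau$ the unit has a full history $U_\tau$, of which only a part $X_\tau$ is observed. Given the past, opinions $A_{\tau,1},\ldots,A_{\tau,k}$ are drawn independently from an unknown law $\pi_\tau(\cdot\mid U_\tau)$, and the first is carried out. The next history contains $U_\tau$ and $A_{\tau,1}$, and is drawn from a kernel that depends only on them. The last history $U_{K+1}$ contains the observed outcome $Y\in[-1,1]$.

A tilt is now a sequence of functions $\delta_\tau(x,a)\in[1,\Lambda]$. It leaves the kernels unchanged and replaces $\pi_\tau(da\mid U_\tau)$ by $\delta_\tau(X_\tau,a)\pi_\tau(da\mid U_\tau)/Z_\tau$, where $Z_\tau$ is the normalizing constant. For $K=1$ and binary treatment, these are the earlier policies.

\begin{theorem}[General treatments and several time points]\label{thm:gen}
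Let $\mathcal D$ contain at most $2^v$ such tilts, where $1\le v\le n$. With $k$ opinions per time point, a tilt can be learned with expected regret at most $C\varepsilon(n/v,k)$. Deploying it with $\ell$ opinions per time point adds at most $C\rho^{t_*\ell}$. Here $C$ depends only on $\Lambda$ and $K$.
\end{theorem}

The binary one-period problem embeds in this model, so both terms are sharp in the sense of Theorems~\ref{thm:main}(ii) and~\ref{thm:dep}(ii). The threshold constant $\kappa$ is therefore the same for every fixed horizon and every treatment space with at least two elements.

\section{Discussion}\label{sec:disc}

With replicated decisions, incremental policies can be learned without positivity, measured confounders or nuisance models. The price is $\kappa(\Lambda)\log(n/v)+O(1)$ opinions per unit, in training and again in deployment.

The results have several limits. They need extra data, and they do not improve the guarantees for one decision per unit with measured confounders. The additional decision makers must have the same access to the unit as the first. The lower bounds concern anonymous opinions with a hard cap on their number, so they do not apply to designs that bound only the average number. For growing $v$, the factor $v$ is shown to be necessary only for learners that return a tilt. The constants are not optimized and can grow exponentially with the horizon. We have not studied numerical performance or the cost of maximizing $\hat V$.

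\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}.

Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221.

Davezies, L., D'Haultf{\oe}uille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

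Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning ``without'' overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Amer. Statist. Assoc.} 114.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.

Korn, E. L. and Baumrind, S. (1998). Clinician preferences and the estimation of causal treatment differences. \emph{Statist. Sci.} 13.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

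MacWilliams, F. J. and Sloane, N. J. A. (1977). \emph{The Theory of Error-Correcting Codes}. North-Holland.

Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{COLT}.

Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Schweisthal, J., Frauen, D., Feuerriegel, S. and Brunskill, E. (2026). Generative policy improvement from observational data. arXiv:2610.23436.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{NeurIPS}.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

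Zhao, P., Chambaz, A., Josse, J. and Yang, S. (2023). Positivity-free policy learning with observational data. arXiv:2310.06969.
\par}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Besides the inequalities of Pinsker, Hoeffding and McDiarmid, we use two published facts.

\smallskip\noindent(F1) If $\mathcal B$ is a class of sets with VC dimension at most $v$, where $v\ge1$, and $|Z|\le1$, then $E\sup_{B\in\mathcal B}|(P_n-P)Z1\{X\in B\}|$ is at most a universal constant times $\sqrt{v/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

\smallskip\noindent(F2) If $0<s<m$ and $u=s/m$, then $b_{m,s}(u)\ge\{8mu(1-u)\}^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7).

\smallskip The imaginary unit is written $\mathrm i$.

\section{Proof of Proposition~\ref{prop:id}}

The following lemma underlies all the lower bounds. For $\theta$ uniform on $[0,2\pi]$ and $\sigma\ge0$, let $\mu_\sigma$ be the law of $(1+\cos\theta/\cosh\sigma)/2$. Then $\mu=\mu_0$ is the arcsine law, under which $T_j(2p-1)$ is orthogonal to polynomials of degree less than $j$.

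\begin{lemma}\label{lem:dual}
For integers $j\ge2$ and $0\le s\le k$, and all $\sigma\ge0$,
\begin{align}
\Big|\int T_j(2p-1)\,b_{k,s}(p)\,d\mu\Big|&\le e^{-j\sigma}\cosh^k\!\sigma\int b_{k,s}\,d\mu_\sigma,\label{eq:dom}\\
\int T_j(2p-1)\,q_\delta(p)\,d\mu&=\tfrac14(1-r^2)(-r)^{j-1}.\label{eq:coef}
\end{align}
\end{lemma}

\begin{proof}
The first integral equals $(2\pi)^{-1}\int_0^{2\pi}e^{\mathrm ij\theta}b_{k,s}\{(1+\cos\theta)/2\}\,d\theta$. The integrand is entire and periodic, so we may replace $\theta$ by $\theta+\mathrm i\sigma$. Since $|1\pm\cos(\theta+\mathrm i\sigma)|=\cosh\sigma\pm\cos\theta$, the new integrand has modulus
\[
e^{-j\sigma}\cosh^k\!\sigma\;b_{k,s}\{(1+\cos\theta/\cosh\sigma)/2\}.
\]
This proves \eqref{eq:dom}. For $r\ne0$,
\[
q_\delta(p)=\frac{(1+r)^2}{4r}-\frac{(1-r^2)^2}{4r^2}f_r(2p-1),
\]
and $\int T_j(2p-1)f_r(2p-1)\,d\mu=c_j(r)/2$. This gives \eqref{eq:coef}. For $r=0$ both sides vanish.
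\end{proof}

For part (i), $Y(A_1-A_2)$ equals $Y(1)$ if $(A_1,A_2)=(1,0)$, equals $-Y(0)$ if $(A_1,A_2)=(0,1)$, and is zero otherwise. It is conditionally independent of $S$, which is Binomial$(k-2,p)$.

The upper bound in (ii) is trivial for $k=1$. For $k\ge2$, part (i) identifies the contribution to $V(\delta)-E[Y]$ of the terms $i\le k-2$ in \eqref{eq:series}. The other terms total at most $C\rho^k$.

For the lower bound, take $p\sim\mu$, $Y(0)=0$ and $Y(1)\in\{-1,1\}$ with $E[Y(1)\mid p]=\pm T_{k+1}(2p-1)$. By orthogonality, the law of $(A_1,\ldots,A_k,Y(1))$ does not depend on the sign. Equation \eqref{eq:coef} gives the difference in values. \qed

\section{Proof of Proposition~\ref{prop:app}}

We have $\sup_{[-1,1]}|H|\le\|H\|_m$. The Bernstein coefficients of a product are hypergeometric averages of products of coefficients, so $\|H_1H_2\|_{m_1+m_2}\le\|H_1\|_{m_1}\|H_2\|_{m_2}$. In particular $\|H\|_{m+2}\le\|H\|_m$ and $\|M\|_2\le2$.

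Vinayak et al.\ (2019, Lemma 4.4) prove $\|T_i\|_m\le(m+1)e^{i^2/m}$ by bounding a generating function on a circle. We also work on a circle, but we need the exact exponent, and a bounded prefactor when $i$ is near $0$ or $j$.

\begin{lemma}\label{lem:bern}
For $0\le i\le j\le m$, with a universal constant $C$,
\[
\|T_i\|_m\le C(1+i)e^{mI(i/m)},\qquad \|MT_i\|_{m+2}\le C\{1+\min(i,j-i)\}e^{mI(i/m)}.
\]
\end{lemma}

\begin{proof}
Let $(H,m')$ be $(T_i,m)$ or $(MT_i,m+2)$. The coefficients with $s=0$ and $s=m'$ are $H(-1)$ and $H(1)$, which are at most $1$ in modulus. For $0<s<m'$ put
\[
u=s/m',\quad h=2\sqrt{u(1-u)},\quad D=ue^{\mathrm i\psi}+(1-u)e^{-\mathrm i\psi},\quad W=ue^{\mathrm i\psi}-(1-u)e^{-\mathrm i\psi}.
\]
Substituting $p=ue^{\mathrm i\psi}/D$ in the Bernstein expansion gives
\[
D^{m'}H(W/D)=\sum_{s'}H^{[m']}(s')\,b_{m',s'}(u)\,e^{\mathrm i(2s'-m')\psi}.
\]
Fourier inversion on $[-\pi/2,\pi/2]$, conjugate symmetry and (F2) yield
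\begin{equation}\label{eq:four}
|H^{[m']}(s)|\le Ch\sqrt m\int_0^{\pi/2}|D^{m'}H(W/D)|\,d\psi .
\end{equation}

Let $y=h\sin\psi$, so that $|D|^2=1-y^2$. The point $z=W/D$ satisfies $|z-1|+|z+1|=2/|D|$. Hence $z=\cosh(\sigma+\mathrm i\theta)$ with $\cosh\sigma=1/|D|$, that is, $\tanh\sigma=y$, and $|T_i(z)|\le e^{i\sigma}$. With $t_i=i/m$,
\begin{equation}\label{eq:gauss}
|D^mT_i(W/D)|\le(1+y)^{(m+i)/2}(1-y)^{(m-i)/2}\le e^{mI(t_i)}e^{-m(y-t_i)^2/2}.
\end{equation}
The last step is Pinsker's inequality for Bernoulli laws with means $(1+t_i)/2$ and $(1+y)/2$. Since $y\ge2h\psi/\pi$,
\[
h\sqrt m\int_0^{\pi/2}e^{-m(y-t_i)^2/2}d\psi\le\frac\pi2\sqrt m\int_0^\infty e^{-m(x-t_i)_+^2/2}dx\le C(1+i).
\]
This proves the first bound. It also proves the second with prefactor $1+i$, because $\|M\|_2\le2$.

For the prefactor $1+j-i$, note that $D^2-W^2=h^2$, so $D^2M(W/D)=h^2+t^2W^2$. From $W=(2u-1)\cos\psi+\mathrm i\sin\psi$ we get $|W^2+1|\le2\cos\psi$. Also $0\le h^2-y^2\le\cos\psi$. Therefore
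\[
|D^2M(W/D)|\le|y^2-t^2|+3\cos\psi\le2|y-t_i|+2(j-i)/m+3\cos\psi .
\]
Insert this and \eqref{eq:gauss} into \eqref{eq:four}, and divide by $e^{mI(t_i)}$. The first term contributes at most $C$, because $\sqrt m\,|x|e^{-mx^2/2}\le1$. The second contributes at most $C(j-i)$. The third is a Gaussian integral in $y$, since $dy=h\cos\psi\,d\psi$, and contributes at most $C$.
\end{proof}

\noindent\emph{Part (i).} If $|r|\ge\rho e^{-\eta}$, then $|z_r|\le\cosh(\lambda+\eta)$. Since $t\ge t_0$,
\[
M(z_r)\ge1-\frac{\cosh^2(\lambda+\eta)}{\cosh^2(\lambda+2\eta)}>0 .
\]
As $f_r(z)=1/\{2(z-z_r)\}$, we have the identity
\[
f_r(z)=\frac{(1-t^2)(z+z_r)}{2M(z_r)}+\frac{M(z)}{M(z_r)}f_r(z).
\]
Also $|M|\le1$ on $[-1,1]$. In both cases of the definition, the error is therefore at most $C\sum_{i>j}|c_i(r)|\le C\rho^j$.

\medskip\noindent\emph{Part (ii).} Use the polynomials $1$, $z$, $T_i$ and $MT_i$, $i\le j$, as they appear in the definition. Their coefficients are products of bounded functions of $r$ that are monotone on each of four intervals. The coefficients of $1$ and $z$ have $BV$ norm at most $C$. Those of $MT_i$ and $T_i$ have norms at most $C\rho^i$ and $C\rho^ie^{-\eta i}$. By Lemma~\ref{lem:bern}, index $i$ contributes at most $C\{1+\min(i,j-i)\}e^{G(i)}$.

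For $i\le t_0m$, convexity of $I$ gives $G(i)\le-\{\lambda-I(t_0)/t_0\}i=-ci$. On the remaining range,
\begin{equation}\label{eq:slope}
G'(i)=\artanh(i/m)-\lambda\ge2\eta\qquad(t_0m\le i<m).
\end{equation}
Index $i$ thus contributes at most
\begin{equation}\label{eq:terms}
C(1+i)e^{-ci}+C(1+j-i)e^{G(j)-2\eta(j-i)}.
\end{equation}
Summing over $i$ proves (ii).

\medskip\noindent\emph{Part (iii).} The linear functional $H\mapsto H^{[m+2]}(s)-H(2s/(m+2)-1)$ is bounded by $2\|H\|_{m+2}$. Fix $i_0$ and apply the functional to $R_{r,j}$. By \eqref{eq:terms}, the terms with $i>i_0$ contribute at most $C\sum_{i>i_0}(1+i)e^{-ci}+Ce^{G(j)}$.

The remaining terms form a polynomial in $p$ whose degree and coefficients are bounded in terms of $\Lambda$ and $i_0$. The Bernstein coefficient of $p^a$ is $\binom sa/\binom{m+2}a$. Comparing sampling with and without replacement shows that it is within $a^2/(m+2)$ of $\{s/(m+2)\}^a$. These terms therefore contribute $O(1/m)$ for fixed $i_0$. Let $\min\{m,-G(j)\}\to\infty$, then $i_0\to\infty$, and use (i) with $j\ge t_0m$. \qed

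\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Upper bound}

If $k$ is too small for \eqref{eq:est}, then $\varepsilon(N,k)\ge\rho^k\ge c$ and there is nothing to prove. Otherwise $j\ge t_*m-1\ge t_0m$. By \eqref{eq:series} and Propositions~\ref{prop:id}(i) and~\ref{prop:app}(i), the bias of $\hat V(\delta)$ is at most $C\rho^j$.

A function $a(r)$ of bounded variation is a constant plus a signed mixture of indicators $1\{r>u\}$ and $1\{r\ge u\}$, with total mass at most its variation. The map $\delta\mapsto r(\delta)$ is increasing. The closed level sets of $\mathcal D$ also have VC dimension at most $v$, since a finite set that they shatter is shattered by open level sets at a slightly lower level. So (F1) gives, for $|Z|\le1$,
\[
E\sup_{\delta\in\mathcal D}\big|(P_n-P)Z\,a\{r(\delta(X))\}\big|\le C\|a\|_{BV}\sqrt{v/n}.
\]
Applying this to each term of Proposition~\ref{prop:app}(ii) gives
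\begin{equation}\label{eq:ub}
E\sup_{\delta\in\mathcal D}|\hat V(\delta)-V(\delta)|\le C\rho^j+C\{1+e^{G(j)}\}\sqrt{v/n}.
\end{equation}
It remains to show that, for every $N\ge1$ and the corresponding $j$,
\begin{equation}\label{eq:tune}
\rho^j+N^{-1/2}\{1+e^{G(j)}\}\le C\varepsilon(N,k).
\end{equation}
If $j\le J(N,m)$, then $e^{G(j)}\le N^{1/2}\rho^j$. Otherwise $j\le t_*m$ and $G(j)\le0$. Next, for $4\le x\le k$, the inequality $\log\cosh\sigma\le\sigma$ gives
\[
mI\{(x-4)/m\}=\sup_{\sigma\ge0}\{(x-4)\sigma-(k-4)\log\cosh\sigma\}\le kI(x/k).
\]
Thus $J(N,m)\ge J(N,k)-4$ and $j\ge J(N,k)-5$, which proves \eqref{eq:tune}. Finally, $\Reg(\hat\delta)\le2\sup_{\mathcal D}|\hat V-V|$.

\subsection*{Lower bounds}

\emph{Step 1: a nearly invisible treatment effect.} For each $N\ge1$ we construct a law $F$ on $[0,1]$ and a function $g$ with $|g|\le1$. Write
\[
F_s=\int b_{k,s}\,dF,\qquad g_s=\int g\,b_{k,s}\,dF,\qquad L(\delta)=\int g(p)\{q_\delta(p)-p\}\,dF,\qquad\Delta=L(\Lambda).
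\]
We require, for all $s$ and all $\delta\in[1/\Lambda,\Lambda]$,
\begin{equation}\label{eq:base}
|g_s|\le N^{-1/2}F_s,\qquad |L(\delta)|\le\frac{\Delta}{1-\rho^2},\qquad\Delta\ge c\,\varepsilon(N,k).
\end{equation}

If $N^{-1/2}\ge\rho^{J(N,k)}$, let $F$ be the point mass at $1/2$ and let $g=N^{-1/2}$. Then $|L(\delta)|\le\Delta=N^{-1/2}(\Lambda-1)/\{2(\Lambda+1)\}$, and \eqref{eq:base} holds.

Otherwise let $j=\lfloor J(N,k)\rfloor+2$. The supremum of $j\sigma-k\log\cosh\sigma$ is infinite if $j>k$, and equals $kI(j/k)>\frac12\log N$ if $j\le k$. So some finite $\sigma$ has $e^{-j\sigma}\cosh^k\sigma\le N^{-1/2}$. Take
\[
F=\frac{\mu+\mu_\sigma}2,\qquad g(p)=(-1)^{j-1}T_j(2p-1)\,\frac{d\mu}{d(\mu+\mu_\sigma)}(p).
\]
The first condition follows from \eqref{eq:dom}. By \eqref{eq:coef}, $L(\delta)=(1-r^2)r^{j-1}/8$, which gives the other two.

\medskip\noindent\emph{Step 2: the hypotheses.} Let $N=n/v$ and $a=(1-\rho^2)/8$. Let $X$ be uniform on the $v$ points $x_1,\ldots,x_v$ at which $\mathcal D$ is saturated, and let $p\sim F$ independently. For $\omega\in\{-1,1\}^v$, set $Y(0)=0$ and take $Y(1)\in\{-1,1\}$ with
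\[
E[Y(1)\mid X=x_i,p]=a\omega_ig(p).
\]
Reveal $Y(1)$ to the learner. Given $X=x_i$, the probability of $Y(1)=y$ together with a given opinion sequence of sum $s$ is $(F_s+a\omega_iyg_s)/\{2\binom ks\}$. By \eqref{eq:base}, the two conditional laws have densities $1\pm\xi$ with respect to their average, where $|\xi|\le aN^{-1/2}\le1/2$. Their $\chi^2$ divergence is at most $8a^2/N$.

Flipping one coordinate of $\omega$ therefore changes the law of the sample by at most $(n/v)\,8a^2/N=8a^2$ in Kullback--Leibler divergence, and by at most $2a$ in total variation.

\medskip\noindent\emph{Step 3: part (ii).} Under $\omega$ we have $V(\delta)-V(1)=(a/v)\sum_i\omega_iL(\delta(x_i))$. The class contains a tilt equal to $\Lambda$ where $\omega_i=1$ and to $1$ where $\omega_i=-1$. Hence any learned tilt $\tilde\delta$ satisfies
\[
\Reg(\tilde\delta)\ge\frac av\sum_{i=1}^v\big[\Delta1\{\omega_i=1\}-\omega_iL(\tilde\delta(x_i))\big].
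\]
Take expectations and average over $\omega$, pairing vectors that differ only in coordinate $i$, as in Assouad's method. Each bracket has mean at least
\[
\frac12\Big\{\Delta-2a\cdot\frac{2\Delta}{1-\rho^2}\Big\}=\frac\Delta4 .
\]
So some $\omega$ has expected regret at least $a\Delta/4\ge c\,\varepsilon(n/v,k)$.

\medskip\noindent\emph{Step 4: part (iii).} Repeat Step 2 with the single point $x_1$ and $N=n$. For a learned policy $\tilde d$, let $\tilde L=\int g(p)\{\tilde d(x_1,p)-p\}\,dF$. Its regret is at least $a(\Delta-\tilde L)$ under $\omega=1$, and at least $a\tilde L$ under $\omega=-1$. The total variation distance is at most $1/4$, so
\[
P_{1}(\tilde L\le\Delta/2)+P_{-1}(\tilde L>\Delta/2)\ge3/4 .
\]
Under one of the two laws, the regret is thus at least $a\Delta/2$ with probability at least $3/8$.

In both constructions $\int g(p)p\,dF\ge0$, so the two values of $V(\Lambda)$ differ by at least $2a\Delta$. The same testing argument gives the claim for estimation. \qed

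\section{Proof of Theorem~\ref{thm:dep}}

\emph{Part (i).} For $\ell$ large relative to $C_1$ we have $j\ge t_0m$. Since $G(t_*m)\le0$, inequality \eqref{eq:slope} gives $G(j)\le-2\eta C_1$. The functions $f_r$ are uniformly bounded and uniformly Lipschitz on $[-1,1]$. By Proposition~\ref{prop:app}(iii), we can choose $C_1$ and then $C_2$ so that, for $\ell\ge C_2$, $0<s<\ell$ and $u=s/\ell$,
\[
\Big|\frac\ell{\ell-1}R^{[\ell-2]}_{r,j}(s-1)-f_r(2u-1)\Big|\le\frac1{4\Lambda}.
\]
By \eqref{eq:series} and \eqref{eq:rule}, $|w_\delta(s)-q_\delta(u)|\le u(1-u)/\Lambda$. As $q_\delta(u)\ge u/\Lambda$ and $1-q_\delta(u)\ge(1-u)/\Lambda$, it follows that $w_\delta(s)\in[0,1]$.

The identity $p(1-p)b_{\ell-2,s-1}(p)=\frac{s(\ell-s)}{\ell(\ell-1)}b_{\ell,s}(p)$ gives
\[
\sum_sw_\delta(s)b_{\ell,s}(p)=p+4p(1-p)R_{r,j}(2p-1).
\]
By Proposition~\ref{prop:app}(i), this is within $C\rho^j\le C\rho^{t_*\ell}$ of $q_\delta(p)$. For $\ell<C_2$ the claim holds after enlarging $C$.

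\medskip\noindent\emph{Part (ii).} Take $p\sim\mu$, $Y(0)=0$ and $Y(1)=(-1)^{j-1}T_j(2p-1)$, with $j\ge2$. By \eqref{eq:coef}, $V(\Lambda)=(1-\rho^2)\rho^{j-1}/4$.

If $t_*=1$, choose $j=\ell+1$. Every $\ell$-opinion rule then has value zero, by orthogonality.

If $t_*<1$, let $\sigma=\artanh t_*>\lambda$. Then $t_*\sigma-\log\cosh\sigma=I(t_*)=\lambda t_*$. Summing \eqref{eq:dom} over $s$, every $\ell$-opinion rule has
\[
V(d)\le e^{-j\sigma}\cosh^\ell\!\sigma=\rho^je^{-(\sigma-\lambda)(j-t_*\ell)}.
\]
For $j=\lceil t_*\ell+C\rceil$ with $C$ large, this is at most $V(\Lambda)/2$. In both cases the gap is at least $c\rho^{t_*\ell}$. \qed

\section{Proof of Corollary~\ref{cor}}

Let $x=t_*k_*=\log N/(2\lambda)$, so that $\rho^x=N^{-1/2}$. If $k\ge k_*$, then $x/k\le t_*$ and $kI(x/k)\le\lambda x=\frac12\log N$. Hence $J(N,k)\ge x$.

Now let $k\le k_*$ and $J=J(N,k)$. If $t_*=1$, then $J\le k=x-(k_*-k)$. If $t_*<1$, put $\sigma=\artanh t_*$. Then
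\[
J\sigma-k\log\cosh\sigma\le kI(J/k)\le\tfrac12\log N=k_*I(t_*)=x\sigma-k_*\log\cosh\sigma ,
\]
so $J\le x-c(k_*-k)$. The formula for $\rho^{t_*\ell}$ follows from the definition of $\kappa$. This proves (i).

If $\Lambda\le9$, then $t_*=1$ and $\lambda\ge\log2$. For $k\le k_*$ we get $kI(1)\le\frac12\log N$, so $J=k$. For $k\ge k_*$, both $\rho^J$ and $\rho^k$ are at most $N^{-1/2}$. If $\Lambda>9$, then $t_*<1$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:or}}

Write $h_n=k-\kappa\log n\le k$. For large $n$ we have $j\ge t_0m$, and \eqref{eq:slope} gives $G(j)\le-2\eta\sqrt{h_n}\to-\infty$. The bias of $\tilde V$ is at most
\[
C\rho^j\le Cn^{-1/2}\exp(-\lambda t_*h_n+\lambda\sqrt{h_n})=o(n^{-1/2}).
\]
With $\delta=\delta(X)$ and $r=r(\delta)$, define
\[
\phi(u)=Y+4Y(A_1-u)f_r(2u-1)=\frac{Y(\delta A_1+1-A_1)}{\delta u+1-u}.
\]
This function is bounded and Lipschitz on $[0,1]$, with constants depending only on $\Lambda$, and $E\phi(p)=V(\delta)$.

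Let $\bar A$ be the mean of $A_2,\ldots,A_k$. Dropping one of these opinions changes the mean by $O(1/k)$. By Proposition~\ref{prop:app}(iii), the summand of $\tilde V$ therefore equals $\phi(\bar A)+o(1)$, uniformly. Also $E(\bar A-p)^2\le1/\{4(k-1)\}$. The difference between the summand and $\phi(p)$ thus has variance $o(1)$ and mean $o(n^{-1/2})$. Independence across units gives the stated limit, and the central limit theorem applies to $P_n\phi(p)$. \qed

\section{Proof of Theorem~\ref{thm:con}}

By Proposition~\ref{prop:app}(ii), the summands in \eqref{eq:est} are bounded by $C\{1+e^{G(j)}\}$. Combine \eqref{eq:ub}, McDiarmid's inequality, a union bound and \eqref{eq:tune}. With probability at least $1-\alpha$, the estimates $\hat V$ and $\hat V_g$, $g\in\mathcal G$, all have error at most $\bar\varepsilon$, uniformly over $\mathcal D$ and hence over mixtures. By Theorem~\ref{thm:dep}(i), deployment changes each value by at most $\bar\varepsilon$. On this event, any mixture with $\hat V_g\le-2\bar\varepsilon$ has $V_g\le0$ once deployed.

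Let $\nu$ be a feasible mixture and let $\nu_0$ be the mixture with slack $\gamma$. Put $\theta=3\bar\varepsilon/\gamma$ and $\nu'=(1-\theta)\nu+\theta\nu_0$. Then $V_g(\nu')\le-3\bar\varepsilon$, so $\nu'$ satisfies the empirical constraints. The deployed maximizer $\hat d$ therefore obeys
\[
V(\hat d)\ge V(\nu')-3\bar\varepsilon\ge V(\nu)-2\theta-3\bar\varepsilon\ge V(\nu)-9\bar\varepsilon/\gamma ,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:gen}}

Here constants may also depend on $K$. As before, we may assume that $k$ is large. Take $m$ and $j$ as in \eqref{eq:est}.

\medskip\noindent\emph{Step 1: reduction to binary marks.} Fix a tilt. Using independent auxiliary randomness, mark each opinion $a$ at time $\tau$ with probability $\{\delta_\tau(X_\tau,a)-1\}/(\Lambda-1)$. Let $p_\tau$ be the probability of a mark given $U_\tau$, and let $z_\tau=2p_\tau-1$. Then $Z_\tau=1+(\Lambda-1)p_\tau$, so $1/Z_\tau=4f_\rho(z_\tau)/(\Lambda-1)$. A change of measure gives
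\[
V(\delta)=E\Big[Y\prod_{\tau=1}^K\frac{4\delta_\tau(X_\tau,A_{\tau,1})}{\Lambda-1}\ \prod_{\tau=1}^Kf_\rho(z_\tau)\Big].
\]
Let $S_\tau$ count the marks among opinions $3,\ldots,k$. Unused opinions do not affect the trajectory. Given $U_{K+1}$, the $S_\tau$ are therefore independent Binomial$(m+2,p_\tau)$ variables.

Step 2 constructs a polynomial $\Pi(z_1,\ldots,z_K)$ of degree at most $m+2$ in each variable. It is within $C\rho^j$ of $\prod_\tau f_\rho(z_\tau)$ on $[-1,1]^K$, and its tensor Bernstein coefficients are at most $C\{1+e^{G(j)}\}$ in modulus.

Replace the last product above by the coefficient of $\Pi$ at $(S_1,\ldots,S_K)$, and replace $E$ by $P_n$. The bias is at most $C\rho^j$. Hoeffding's maximal inequality over $2^v$ tilts gives \eqref{eq:ub}, and \eqref{eq:tune} then bounds the regret of the maximizer.

\medskip\noindent\emph{Step 2: construction of $\Pi$.} Let $j_*=\lfloor t_*m\rfloor$ and $Q_0=R_{\rho,j_*}$. Since $G(j_*)\le0$, we have $\|Q_0\|_{m+2}\le C$. If $j=j_*$, take $\Pi=\prod_\tau Q_0(z_\tau)$.

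Otherwise $t_*<1$ and $G(t_*m)=0$, so $-C\le G(j_*)\le0$. For $1\le a\le j-j_*$ let $Q_a=R_{\rho,j_*+a}-R_{\rho,j_*+a-1}$. The function $\Gamma(a)=G(j_*+a)-G(j_*)$ is convex and vanishes at $0$, so it is superadditive. By \eqref{eq:slope} its slope is at least $2\eta$. Proposition~\ref{prop:app} gives
\[
\sup_{[-1,1]}|Q_a|\le C\rho^{j_*+a}\quad(a\ge1),\qquad\|Q_a\|_{m+2}\le Ce^{\Gamma(a)}\quad(a\ge0).
\]
The product
\[
\prod_\tau R_{\rho,j}(z_\tau)=\sum_{a_1,\ldots,a_K}\prod_\tau Q_{a_\tau}(z_\tau)
\]
is within $C\rho^j$ of the target and has at most $(m+1)^K$ terms. Form $\Pi$ by deleting the terms that have at least two nonzero indices and $\sum_\tau a_\tau>j-3j_*/2$. There are three kinds of term.
\begin{itemize}
\item Each deleted term has supremum at most $C\rho^{2j_*+\sum a_\tau}\le C\rho^j\rho^{j_*/2}$.
\item Each retained term with at least two nonzero indices has coefficients at most $Ce^{\Gamma(\sum a_\tau)}\le Ce^{\Gamma(j-j_*)-\eta j_*}\le Ce^{G(j)}e^{-\eta j_*}$.
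\item The terms with at most one nonzero index sum to
\[
\prod_\tau Q_0(z_\tau)+\sum_\tau(R_{\rho,j}-Q_0)(z_\tau)\prod_{\tau'\ne\tau}Q_0(z_{\tau'}),
\]
whose coefficients are at most $C\{1+e^{G(j)}\}$.
\end{itemize}
Since $j_*\ge t_0m$, the factors $\rho^{j_*/2}$ and $e^{-\eta j_*}$ absorb $(m+1)^K$. So $\Pi$ has both required properties.

\medskip\noindent\emph{Step 3: deployment.} At each time, draw $\ell$ opinions and mark them as in Step 1. If $s$ are marked, carry out a uniformly chosen marked opinion with probability $w_\Lambda(s)$, and a uniformly chosen unmarked one otherwise. This is well defined because $w_\Lambda(0)=0$ and $w_\Lambda(\ell)=1$.

The resulting treatment law is a mixture of the laws of a marked and an unmarked opinion, with weight $\sum_sw_\Lambda(s)b_{\ell,s}(p_\tau)$ on the former. The tilted law is the same mixture with weight $q_\Lambda(p_\tau)$. By Theorem~\ref{thm:dep}(i), they differ by at most $C\rho^{t_*\ell}$ in total variation at every history. Coupling the two trajectories over the $K$ time points bounds the difference in value by $2KC\rho^{t_*\ell}$. \qed

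\end{document}
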